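# How Much Quantum Models Gain in Update-Free Unlearning: A Threshold in δ and Exact Exponents for Binary Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model needs no unlearning update if deleting any record changes its distribution by at most $(\epsilon,\delta)$. We study how many records can be saved under this requirement by releasing a noisy quantum state instead of a classical model. For binary prediction from classical records, with one copy of the state released and no computational limits, we determine the largest possible saving, apart from a constant-factor window in $\delta$. Suppose the quantum learner uses $n$ records, with $\epsilon\le1$ and $\epsilon n\ge5$. The answer changes at $\delta\asymp\epsilon e^{-\epsilon n}$. Below this threshold, a classical learner can match it up to a small loss of accuracy, using $e^{\epsilon n/2}$ records for an approximate certificate and $e^{\epsilon n}$ for a pure one, up to polynomial factors. Both exponents are optimal, already for quantum learners with $\delta=0$. Above the threshold, although $\delta$ is still exponentially small, the classical cost is unbounded. The separations hold for a model-merging task, where global depolarizing noise supplies the pure certificate. The lower bounds cover every classical output, including the parameters of a quantum neural network trained under any noise regime.

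## 1 Introduction

Certified unlearning asks that, after a deletion request, a model be statistically indistinguishable from one retrained on the remaining data (Guo et al., 2020). The cheapest solution is to train so that this already holds before any update. This amounts to differential privacy (DP), and its price is a larger training set (Sekhari et al., 2021).

Quantum devices are noisy by nature, which raises the hope that quantum models pay less. Anonymous (2027), the starting point of this work, compares a quantum neural network (QNN) with its retrained reference under the same noise. That paper bounds their Wasserstein distance and shows that a small distance can coexist with maximal deletion sensitivity. It leaves open whether noisy quantum models have any advantage in certified deletion.

If the released model is a parameter vector, they have no statistical advantage, because a classical algorithm could sample the same distribution. A quantum model can, however, also be handed over as the noisy state on which predictions are measured. Our question is: *How much training data can a released quantum state save, compared with every classical model that carries a deletion certificate?*

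We answer this question for binary prediction from classical records:

- **Threshold and exponents.** For $\delta$ below a constant multiple of $\epsilon e^{-\epsilon n}$, the worst-case classical cost of matching $n$ records is $e^{\epsilon n/2}$, up to polynomial factors. It is $e^{\epsilon n}$ if the classical certificate must be pure. Above a larger constant multiple, the cost is unbounded.
- **Certification by noise.** We give a rule for merging quantum models whose deletion sensitivity is exponentially small in every dimension. Global depolarization makes the sensitivity exactly zero once $n$ is logarithmic in the dimension.
- **Classical obstruction.** We construct models that agree within a factor $e^\tau$ on every measurement outcome, yet cannot be merged into an accurate certified classical model from fewer than $\Omega(\tau^2d^{1/4})$ of them in dimension $d$. This holds even when the classical $\delta$ is a small constant times the inverse sample size.

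## 2 Related Works & Preliminaries

**Quantum Noise & Privacy.** Depolarizing channels are a standard source of quantum DP (Zhou & Ying, 2017), which Hirche et al. (2023) express through the hockey-stick divergence. For hybrid training with classical outputs, Ngo et al. (2026) use shot noise to reduce the injected noise, while Sedrakyan et al. (2026) argue that native noise cannot satisfactorily replace it.

**Quantum Advantage in Privacy.** The closest results concern local DP with classical inputs and quantum outputs. There is no advantage for binary inputs (Yoshida & Hayashi, 2020). Larger alphabets admit mechanisms that are not essentially classical (Yoshida, 2020), and Nam et al. (2025) improve hypothesis-testing error exponents for small alphabets. Alabi & Khabiboulline (2026) obtain a separation for two-party protocols with honest parties. We treat the central model and bound the advantage from both sides.

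**Communication Complexity.** Our test inputs come from the vector-in-subspace problem (Raz, 1999; Klartag & Regev, 2011). Gavinsky et al. (2007) prove an exponential one-way separation, and Feldman & Xiao (2014) relate pure private learning to one-way communication. These works suggest a gap between *pure* quantum and *pure* classical certificates. They do not cover classical learners with $\delta>0$, which can publish arbitrarily long outputs on which the records agree. Our simulation follows the reduction from quantum protocols to inner-product estimation of Shi & Zhu (2008), and its pure version uses a randomizer of the type in Duchi et al. (2013).

**Private Aggregation & Lower Bounds.** Our merger adapts the idea of testing subsamples for agreement (Smith & Thakurta, 2013; Tsfadia et al., 2022). The scale $\epsilon e^{-\epsilon n}$ is familiar from partition selection (Desfontaines et al., 2022). Our lower bound draws on fingerprinting and score arguments (Bun et al., 2014; Cai et al., 2023), quadratic subsampling (Bun et al., 2023), and path comparison on groups (Diaconis & Saloff-Coste, 1993). Gaucher et al. (2026) show that an unknown covariance obstructs dimension-free private mean estimation. Our construction also hides the geometry of the data, at logarithmically many nested scales.

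## 3 Certified Deletion for Released Quantum States

Section 3.1 defines the setting and Section 3.2 states the main result. Sections 3.3–3.5 present its three components. Throughout, $c$ and $C$ are positive absolute constants, and $\preceq$ is the semidefinite order.

### 3.1 Released Models and Deletion Sensitivity

A *task* is a family of pairs $(Q,T)$, where $Q$ is a distribution of classical training records and $T$ is a distribution of test inputs $x$ with labels $y\in\{0,1\}$.

A *quantum learner of size $n$* maps each dataset $D$ of at most $n$ records to a density matrix $\sigma_D$ on a fixed finite-dimensional space. Its internal randomness is averaged into $\sigma_D$. On input $x$, it predicts $1$ with probability $\mathrm{Tr}[E_x\sigma_D]$, where the operators $0\preceq E_x\preceq I$ do not depend on $D$.

A *classical learner* releases $\Theta\sim P_D$ in any measurable space and predicts $1$ with probability $e(\Theta,x)$. This includes a QNN trained with any channel, placement and shot budget, when its parameters are released. All maps are assumed measurable.

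A learner's *accuracy* is the infimum over $(Q,T)$ of its probability of predicting $y$, given a full-size i.i.d. dataset from $Q$ and an independent test pair from $T$.

**Definition 1 (Update-free certificate).** *Let $\mathsf H_{e^\epsilon}(\sigma\|\sigma')=\mathrm{Tr}(\sigma-e^\epsilon\sigma')_+$. A quantum learner is $(\epsilon,\delta)$-certified if*

$$\max\{\mathsf H_{e^\epsilon}(\sigma_D\|\sigma_R),\ \mathsf H_{e^\epsilon}(\sigma_R\|\sigma_D)\}\le\delta\tag{1}$$

*for every admissible $D$ and every $R$ obtained from it by deleting one record. For a classical learner, use $\mathsf H_{e^\epsilon}(P\|P')=\sup_B\{P(B)-e^\epsilon P'(B)\}$.*

For classical learners, Eq. 1 bounds the deletion sensitivity of the identity mechanism in Anonymous (2027). For quantum learners, it bounds that sensitivity after every possible measurement. It is add/remove DP, and we call it *pure* when $\delta=0$.

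### 3.2 The Largest Quantum Advantage

Define

$$\delta_\star=(e^\epsilon-1)e^{-\epsilon n}.\tag{2}$$

**Theorem 1 (Threshold and exact exponents).** *Let $0<\epsilon\le1$ and $\epsilon n\ge5$.*

*(i) Suppose $\delta\le\delta_\star/3200$, and an $(\epsilon,\delta)$-certified quantum learner of size $n$ has accuracy at least $0.7$ on a task. For every $0<\delta'<1$, accuracy $0.6$ is attained by an $(\epsilon,\delta')$-certified classical learner and by an $(\epsilon,0)$-certified classical learner, of respective sizes at most*

$$\frac{Cn}{\epsilon}\,e^{\epsilon n/2}\sqrt{\ln(2/\delta')}\qquad\text{and}\qquad\frac{Cn}{\epsilon^2}\,e^{\epsilon n}.$$

*(ii) There is a task on which an $(\epsilon,0)$-certified quantum learner of size $n$ has accuracy at least $0.7$, while every classical learner of size $N$ and accuracy above $0.51$ satisfies*

$$N\ge\frac{c\,e^{\epsilon n/2}}{(\epsilon n)^2}\ \text{ if it is }(1,c/N)\text{-certified},\qquad N\ge c\,e^{\epsilon n}\ \text{ if it is }(1,0)\text{-certified}.$$

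*(iii) For every $N_0$, there is a task on which an $(\epsilon,\delta_\star/2)$-certified quantum learner of size $n$ has accuracy at least $0.7$, while every $(1,c/N)$-certified classical learner of size $N\le N_0$ has accuracy at most $0.51$.*

The proof is in Appendix B.3. Taking $\delta'=e^{-C'n}$ with a large constant $C'$ in (i) gives $\delta'\le c/N$ at the cost of a factor $O(\sqrt n)$. Since $1/\epsilon\le n$, the bounds match as shown in Table 1.

Table 1: Worst-case classical size $N$ needed for accuracy $0.6$, over tasks where an $(\epsilon,\delta)$-certified quantum learner of size $n$ reaches $0.7$. Factors polynomial in $n$ are omitted.

| Quantum certificate | Classical $(\epsilon,c/N)$ | Classical $(\epsilon,0)$ |
|---|---|---|
| $0\le\delta\le\delta_\star/3200$ | $e^{\epsilon n/2}$ | $e^{\epsilon n}$ |
| $\delta\ge\delta_\star/2$ | unbounded | unbounded |

### 3.3 Certification under Depolarizing Noise

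Let each record be the classical description of a $d\times d$ density matrix from a set $\mathcal Z$, such as a model trained by one user. Call a nonempty set $S$ of records *$\tau$-consistent* if $\rho_i\preceq e^\tau\rho_j$ for all $i,j\in S$. Define

$$A_S=\begin{cases}\dfrac{e^{-\tau|S|}}{|S|}\sum_{i\in S}\rho_i,&S\text{ is }\tau\text{-consistent},\\ 0,&\text{otherwise},\end{cases}\qquad G(D)=e^{-\epsilon n}\sum_{S\subseteq D}(e^\epsilon-1)^{|S|}A_S.\tag{3}$$

The binomial theorem gives $\mathrm{Tr}\,G(D)\le1$ for $|D|\le n$. With the global depolarizing channel $\mathcal D_q(\rho)=(1-q)\rho+qI/d$, the *noisy merger* releases

$$\sigma_D=\mathcal D_q\Big(G(D)+\big(1-\mathrm{Tr}\,G(D)\big)\frac Id\Big).\tag{4}$$

For $|D|=n$, the procedure is simple. It selects each record with probability $1-e^{-\epsilon}$. If the selected set $S$ is consistent, then with probability $e^{-\tau|S|}$ it prepares a random one of the selected models. In all other cases it prepares $I/d$. The state then passes through $\mathcal D_q$.

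**Theorem 2 (Deletion sensitivity of the noisy merger).** *For $\epsilon,\tau>0$ and $0<q\le1/2$, the noisy merger is $\big(\epsilon(1-q)/q,\ \delta_q\big)$-certified, where*

$$\delta_q=(e^\epsilon-1)\sup_{\rho\in\mathcal Z}\mathrm{Tr}\Big((1-q)e^{-\epsilon n}\rho-q\frac Id\Big)_+.\tag{5}$$

*In particular, at $q=1/2$ it is $(\epsilon,\delta_\star/2)$-certified in every dimension, and $(\epsilon,0)$-certified if every $\rho\in\mathcal Z$ satisfies $\rho\preceq e^{\epsilon n}I/d$.*

The proof is in Appendix B.1. The certificate holds for all datasets, and consistency matters only for accuracy. Eq. 5 shows the role of noise. A record escapes the multiplicative bound only when it is selected alone, and the depolarized component absorbs this contribution.

### 3.4 Classical Simulation below the Threshold

**Theorem 3 (Dimension-free simulation).** *Let $0<\epsilon\le1$ and $0<\alpha,\delta'<1$. Every $(\epsilon,\delta)$-certified quantum learner of size $n$ can be replaced, with a loss of at most $\alpha+\sqrt{8\delta/\delta_\star}$ in accuracy on any task, by either of the following:*

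*(a) an $(\epsilon,\delta')$-certified classical learner of size $n\lceil e^{\epsilon n/2}\sqrt{2\ln(1.25/\delta')}/(\alpha\epsilon)\rceil$;*

*(b) an $(\epsilon,0)$-certified classical learner of size $n\lceil8e^{\epsilon n}/(\alpha\epsilon)^2\rceil$.*

The proof, in Appendix B.2, deletes all $n$ records to compare $\sigma_D$ with a data-independent state. Each prediction then becomes an inner product between vectors of norms at most $e^{\epsilon n/2}$ and $1$.

### 3.5 From Multiplicative Proximity to a Classical Lower Bound

Theorem 2 turns multiplicative proximity of models into a useful certified state. We now show that no classical output can do the same from few records.

Let $r=2^L\ge8$, $d=r^2$ and $0<\tau\le1/100$. Set $a=\lceil C_1/\tau\rceil$ and $b=\lceil C_1/\tau^2\rceil$, for a large absolute constant $C_1$. Put $d_k=2^kr$, and divide the coordinates into *levels*

$$I_0=\{1,\dots,r\},\qquad I_k=\{d_{k-1}+1,\dots,d_k\}\quad(1\le k\le L).$$

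Define diagonal matrices $\Lambda,\Lambda_0,\dots,\Lambda_L$ by their entries on level $I_j$:

$$\Lambda=a^{-j},\qquad\Lambda_k=a^{-j-|j-k|}.\tag{6}$$

The task $\mathcal T_{r,\tau}$ has one pair $(Q_O,T_O)$ for each orthogonal $d\times d$ matrix $O$. Its target state is $\rho_O=O\Lambda O^\top/\mathrm{Tr}\,\Lambda$. Write $V(O)$ for the span of the first $r$ columns of $O$.

**Records.** Draw independent vectors $\xi_{k,t}\sim\mathcal N(0,O\Lambda_kO^\top)$ and set

$$\widehat\Sigma=\sum_{k=0}^L\frac1{bd_k}\sum_{t=1}^{bd_k}\xi_{k,t}\xi_{k,t}^\top.\tag{7}$$

A record from $Q_O$ is $\widehat\Sigma/\mathrm{Tr}\,\widehat\Sigma$ if this state lies in $\mathcal Z=\{\rho:\rho\preceq2I/r\}$, and $I/d$ otherwise.

**Test inputs.** Fix $\lambda=1/200$. Let $H$ be a uniform $d/2$-dimensional subspace of $\mathbb R^d$ with projector $\Pi_H$. With an independent standard Gaussian $X\in\mathbb R^{d\times r}$, let

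$$V=\text{column span of }\big(\Pi_H+\sqrt\lambda\,(I-\Pi_H)\big)X.\tag{8}$$

The law of $(H,V)$ is rotation invariant, so $V$ is uniform. Under $T_O$, draw $H$ from its rotation-equivariant conditional law given $V=V(O)$, and draw $y$ uniformly. The input is $x=\Pi_H$ if $y=1$, and $x=I-\Pi_H$ if $y=0$. The learner must therefore decide whether a given subspace carries most of the target state.

**Theorem 4 (Classical lower bound).** *Suppose a classical learner of size $N\ge1$ has accuracy above $0.51$ on $\mathcal T_{r,\tau}$. If it is $(1,c/N)$-certified, then $N\ge c\tau^2\sqrt r$. If it is $(1,0)$-certified, then $N\ge cr$.*

Appendix C gives the proof. Multiplicative agreement forces the records to determine rotations between distant levels very precisely, so the certificate gives useful control only over rotations between adjacent levels. Every reflection, however, is a product of such rotations and level-preserving maps, with geometrically decreasing costs. This limits the output to roughly $N^2/\tau^4$ bits about $V(O)$, while prediction requires order $r$ bits.

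## 4 Conclusion

For binary prediction, we determined how many records a released quantum state can save under an update-free deletion certificate. The advantage is unbounded at exponentially small $\delta$. Below $\delta\asymp\epsilon e^{-\epsilon n}$ it becomes exponential, with exponent $1/2$ against approximate classical certificates and $1$ against pure ones. A depolarized merger attains both exponents with zero deletion sensitivity.

**Limitations.** The certificate covers one copy of the state, which a prediction may consume. Further copies add to the privacy cost. The separating task uses records whose descriptions are exponentially long in the number of released qubits, and its test inputs differ in type from its records. The exact exponents use global depolarization of strength $1/2$. The results do not address efficient state preparation, or unlearning procedures that update the model after a request.

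## AI Use Statement

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## References

- D. Alabi and E. T. Khabiboulline. Quantum advantage for two-party differential privacy. arXiv:2610.02113, 2026.
- Anonymous. How noisy training reduces model discrepancy in quantum machine unlearning. Under review at ICLR, 2027.
- B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. *NeurIPS*, 2018.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
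- N. Datta and R. Renner. Smooth entropies and the quantum information spectrum. *IEEE Trans. Inf. Theory*, 2009.
- D. Desfontaines, J. Voss, B. Gipson, and C. Mandayam. Differentially private partition selection. *PoPETs*, 2022.
- P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Ann. Probab.*, 1993.
- J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *COLT*, 2014.
- R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
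- C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. *ICML*, 2020.
- B. Hall. *Lie Groups, Lie Algebras, and Representations*. Springer, 2015.
- C. Hirche, C. Rouzé, and D. Stilck França. Quantum differential privacy: An information theory perspective. *IEEE Trans. Inf. Theory*, 2023.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.
- S.-H. Nam, H.-Y. Park, S.-H. Lee, and J. Bae. Quantum advantage in locally differentially private hypothesis testing. arXiv:2501.10152, 2025.
- H. M. Ngo et al. Q-ShiftDP: A differentially private parameter-shift rule for quantum machine learning. arXiv:2602.02962, 2026.
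- R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.
- T. Sedrakyan, F. Grosshans, and E. Kashefi. Private training in quantum machine learning. arXiv:2606.29293, 2026.
- A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.
- Y. Shi and Y. Zhu. Tensor norms and the classical communication complexity of nonlocal quantum measurement. *SIAM J. Comput.*, 2008.
- A. Smith and A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, and U. Stemmer. FriendlyCore: Practical differentially private aggregation. *ICML*, 2022.
- Y. Yoshida. Mathematical comparison of classical and quantum mechanisms in optimization under local differential privacy. arXiv:2011.09960, 2020.
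- Y. Yoshida and M. Hayashi. Classical mechanism is optimal in classical-quantum differentially private mechanisms. *ISIT*, 2020.
- L. Zhou and M. Ying. Differential privacy in quantum computation. *CSF*, 2017.

## A Preliminaries

Let $\mathrm{Rot}_{ii'}(t)$ rotate the coordinate plane $(i,i')$ by the angle $t$. For a function $g$ of an orthogonal matrix, write $\partial_{ii'}g(O)=\frac{d}{dt}g(O\,\mathrm{Rot}_{ii'}(t))|_{t=0}$. We use the following standard results.

**(F1) Gaussian mechanism** (Dwork & Roth, 2014, Theorem A.1). For $0<\epsilon\le1$, adding Gaussian noise of standard deviation $s\sqrt{2\ln(1.25/\delta')}/\epsilon$ to each coordinate of a statistic with Euclidean sensitivity $s$ gives $(\epsilon,\delta')$-DP.

**(F2) Subsampling** (Balle et al., 2018). Suppose an algorithm on $N$ records is $(\epsilon_0,\delta_0)$-DP under replacement of one record. Running it on a uniform sample of $N$ out of $N'$ records, drawn without replacement, is $(\ln(1+\gamma(e^{\epsilon_0}-1)),\gamma\delta_0)$-DP in the same sense, where $\gamma=N/N'$.

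**(F3) Efron–Stein inequality** (Boucheron et al., 2013). For a square-integrable function $f$ of independent variables, $\mathrm{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ has the $i$th variable resampled.

**(F4) Gaussian covariances** (Koltchinskii & Lounici, 2017). Let $\widehat\Gamma$ be the empirical second moment of $k$ independent $\mathcal N(0,\Gamma)$ vectors, with $\|\Gamma\|=1$. If $u\ge1$ and $\mathrm{Tr}\,\Gamma+u\le k$, then $\|\widehat\Gamma-\Gamma\|\le C\sqrt{(\mathrm{Tr}\,\Gamma+u)/k}$ with probability at least $1-e^{-u}$.

**(F5) Hermite expansions** (Janson, 1997). The degree-$k$ Hermite space of a standard Gaussian vector is isometric to the space of symmetric $k$-tensors. Conditioning on an orthogonal projection $P$ of the vector acts on it as $P^{\otimes k}$. A polynomial $\varphi$ of degree at most $s$ satisfies $\mathbb E\varphi^4\le9^s(\mathbb E\varphi^2)^2$.

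**(F6) Poincaré inequality.** For even $d\ge4$ and smooth $g$ on $SO(d)$ with Haar measure,

$$\mathrm{Var}\,g\le\frac1{d-1}\sum_{i<i'}\mathbb E(\partial_{ii'}g)^2.$$

Indeed, by the Casimir formula (Hall, 2015), $-\sum\partial_{ii'}^2$ has eigenvalue $\sum_il_i(l_i+d-2i)$ at highest weight $l$. Its smallest nonzero value is $d-1$.

We also use one direct computation. Let $\xi\sim\mathcal N(0,O\,\mathrm{diag}(\lambda_i)\,O^\top)$ and $w=O^\top\xi$. The *score* in direction $(i,i')$, meaning $\partial_{ii'}$ of the log-density, is

$$\pm\,w_iw_{i'}(\lambda_i^{-1}-\lambda_{i'}^{-1}).\tag{9}$$

These scores are centered, are uncorrelated for distinct pairs, and have variances $(\lambda_i-\lambda_{i'})^2/(\lambda_i\lambda_{i'})$.

## B Proofs of the Main Results

### B.1 Certification of the Noisy Merger

*Proof of Theorem 2.* Write $\sigma_D=(1-q)G(D)+t_DI/d$, where $t_D=1-(1-q)\mathrm{Tr}\,G(D)\ge q$. Let $D$ consist of $R$ and one further record $\rho$. Then

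$$G(D)-G(R)=\delta_\star\sum_{S\subseteq R}(e^\epsilon-1)^{|S|}A_{S\cup\{\rho\}}.$$

Suppose $S$ is nonempty and $S\cup\{\rho\}$ is consistent. Then $S$ is consistent, and the average over $S\cup\{\rho\}$ is at most $e^\tau$ times the average over $S$. Hence $A_{S\cup\{\rho\}}\preceq A_S$ for every nonempty $S$. Also $A_{\{\rho\}}\preceq\rho$. Therefore

$$0\preceq G(D)-G(R)\preceq(e^\epsilon-1)G(R)+\delta_\star\rho,\qquad\mathrm{Tr}[G(D)-G(R)]\le\delta_\star e^{\epsilon(n-1)}\le\epsilon.$$

Since $q\le t_D\le t_R$, we obtain

$$\sigma_D-e^\epsilon\sigma_R\preceq(1-q)\delta_\star\rho-(e^\epsilon-1)q\,I/d.$$

The map $A\mapsto\mathrm{Tr}A_+$ is monotone, so $\mathsf H_{e^\epsilon}(\sigma_D\|\sigma_R)\le\delta_q$. The same bound holds with the larger parameter $\epsilon_q=\epsilon(1-q)/q$.

In the other direction, $G(R)\preceq G(D)$ and $t_R\le t_D+(1-q)\epsilon\le(1+\epsilon_q)t_D$. Thus $\sigma_R\preceq e^{\epsilon_q}\sigma_D$. □

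### B.2 Classical Simulation

*Proof of Theorem 3.* Put $\omega=\sigma_\varnothing$ and $K=e^{\epsilon n/2}$.

**Domination.** Each deletion gives $\sigma_D\preceq e^\epsilon\sigma_R+(\sigma_D-e^\epsilon\sigma_R)_+$. Iterating from $|D|=n$ yields $\sigma_D\preceq B+\Delta$, where $B=K^2\omega$, $\Delta\succeq0$ and

$$\mathrm{Tr}\,\Delta\le\delta\sum_{i<n}e^{\epsilon i}\le\delta/\delta_\star.$$

We remove $\Delta$ by the argument of Datta & Renner (2009), taking inverses on supports. The operator $M=B^{1/2}(B+\Delta)^{-1/2}$ is a contraction, and $\tilde\sigma_D=M\sigma_DM^\dagger\preceq B$. With $\bar M=(M+M^\dagger)/2\preceq I$,

$$\mathrm{Tr}[(I-\bar M)\sigma_D]\le\mathrm{Tr}[(I-\bar M)(B+\Delta)]=\mathrm{Tr}[B+\Delta]-\mathrm{Tr}[B^{1/2}(B+\Delta)^{1/2}]\le\mathrm{Tr}\,\Delta.$$

The last step uses $(B+\Delta)^{1/2}\succeq B^{1/2}$. A purification $\phi$ of $\sigma_D$ therefore satisfies $\|\phi-M\phi\|^2\le2\,\mathrm{Tr}\,\Delta$, and

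$$\|\sigma_D-\tilde\sigma_D\|_1\le2\|\phi-M\phi\|\le\sqrt{8\delta/\delta_\star}.\tag{10}$$

**Inner products.** In the real Euclidean space of Hermitian matrices, define

$$v_D=\omega^{-1/4}\tilde\sigma_D\,\omega^{-1/4},\qquad u_x=\omega^{1/4}E_x\,\omega^{1/4}.$$

Then $\langle v_D,u_x\rangle=\mathrm{Tr}[E_x\tilde\sigma_D]\in[0,1]$. Moreover,

$$\|v_D\|^2=\mathrm{Tr}[\tilde\sigma_D\,\omega^{-1/2}\tilde\sigma_D\,\omega^{-1/2}]\le K^2,\qquad\|u_x\|^2=\mathrm{Tr}[E_x\omega^{1/2}E_x\omega^{1/2}]\le1.$$

**The learners.** Arrange $kn$ slots in $k$ blocks of $n$, and place the records in uniformly random distinct slots. Let $v_j$ be the vector above for block $j$ if that block is full, and $0$ otherwise. A deletion can be coupled with emptying one slot, which sets at most one $v_j$ to zero. Since certificates are preserved under mixtures, it suffices to certify this change.

For (a), release $\bar v=k^{-1}\sum_jv_j$ through (F1), with sensitivity $K/k$. For the stated $k$, the inner product of the release with $u_x$ estimates $\langle\bar v,u_x\rangle$ with standard deviation at most $\alpha$.

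For (b), append one coordinate to each $v_j$ to make its norm exactly $K$, and append $0$ to $u_x$. For each block, release an independent standard Gaussian vector $\zeta_j$ and the sign $s_j$ of $\langle v_j,\zeta_j\rangle$, flipped with probability $1/(1+e^\epsilon)$. This is $(\epsilon,0)$-certified. The quantity

$$K\sqrt{\pi/2}\,\coth(\epsilon/2)\,s_j\langle\zeta_j,u_x\rangle$$

has mean $\langle v_j,u_x\rangle$ and second moment at most $8K^2/\epsilon^2$. For the stated $k$, its average over blocks estimates $\langle\bar v,u_x\rangle$ with standard deviation at most $\alpha$.

In both cases, predict $1$ with probability equal to the estimate clipped to $[0,1]$. Clipping cannot increase the error, because $\langle\bar v,u_x\rangle\in[0,1]$. On $kn$ i.i.d. records, each block is an i.i.d. dataset of size $n$. Together with Eq. 10, this proves the accuracy claim. □

### B.3 Assembling the Threshold

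**Lemma 1 (Records and tests).** *For every $O$, a record $\rho\sim Q_O$ satisfies $e^{-\tau/2}\rho_O\preceq\rho\preceq e^{\tau/2}\rho_O$ with probability at least $1-2e^{-r}$. Under $T_O$, $\mathbb E\,\mathrm{Tr}[(I-\Pi_H)\rho_O]\le0.02$.*

*Proof.* For the first claim, take $O=I$. Let $B_k$ be diagonal with entries $a^{-j}2^{-|j-k|}$ on $I_j$. Then $\Gamma_k=B_k^{-1/2}\Lambda_kB_k^{-1/2}$ has entries $(2/a)^{|j-k|}$. For $a\ge8$, its norm is $1$ and

$$\mathrm{Tr}\,\Gamma_k\le d_k+\frac{d_k}2\sum_{i\ge1}(4/a)^i\le2d_k.$$

Apply (F4) with $u=d_k$. With probability at least $1-e^{-d_k}$, the $k$th term of Eq. 7 lies between $\Lambda_k\pm Cb^{-1/2}B_k$. The failure probabilities sum to at most $2e^{-r}$. Furthermore,

$$\sum_kB_k\preceq3\Lambda,\qquad\Lambda\preceq\sum_k\Lambda_k\preceq\Big(1+\frac2{a-1}\Big)\Lambda.$$

For large $C_1$, it follows that $e^{-\tau/4}\Lambda\preceq\widehat\Sigma\preceq e^{\tau/4}\Lambda$. Normalizing gives the claim. The normalized state lies in $\mathcal Z$ because $\rho_O\preceq I/r$.

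For the second claim, the part of $\rho_O$ outside $V=V(O)$ has trace at most $\sum_{j\ge1}2^{j-1}a^{-j}=1/(a-2)\le0.01$. The part inside $V$ is at most $\Pi_V/r$. By equivariance, we may compute under the joint law in Eq. 8. Let $X_1,X_2$ be the components of $X$ in $H$ and $H^\perp$. The formula for the mean of an inverse Wishart matrix gives

$$\frac1r\,\mathbb E\,\mathrm{Tr}[(I-\Pi_H)\Pi_V]\le\frac\lambda r\,\mathbb E\,\mathrm{Tr}[X_2^\top X_2(X_1^\top X_1)^{-1}]=\frac{\lambda\,d/2}{d/2-r-1}\le0.01.\qquad\square$$

*Proof of Theorem 1.* Part (i) is Theorem 3 with $\alpha=0.05$.

For the other parts, take $\tau=1/(100\epsilon n)$ and a power of two $r\ge e^{\epsilon n}/4$. Run the noisy merger on $\mathcal T_{r,\tau}$ with $q=1/2$ and $E_x=x$. For either label, its success probability is $\mathbb E\,\mathrm{Tr}[\Pi_H\sigma_D]$.

We have $\sigma_D\succeq G(D)/2+I/(2d)$ and $G(D)=\mathbb E_SA_S$, where $S$ contains each record independently with probability $1-e^{-\epsilon}$. In particular, $\mathbb E|S|\le\epsilon n$ and $\Pr[S=\varnothing]=e^{-\epsilon n}$. A nonempty $S$ whose records all satisfy the bounds of Lemma 1 is $\tau$-consistent. The accuracy is therefore at least

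$$\frac14+\frac12\big(1-0.02e^{\tau/2}\big)\big(1-\tau\epsilon n-e^{-\epsilon n}-2\epsilon n\,e^{-r}\big)\ge0.7.$$

For (ii), let $r$ be the largest power of two with $2r\le e^{\epsilon n}$. Every $\rho\in\mathcal Z$ then satisfies $\rho\preceq2I/r\preceq e^{\epsilon n}I/d$. Theorem 2 gives the pure certificate, and Theorem 4 gives both lower bounds.

For (iii), take $r$ so large that also $c\tau^2\sqrt r>N_0$. Theorem 2 gives the certificate $(\epsilon,\delta_\star/2)$, and Theorem 4 excludes every size $N\le N_0$. □

## C Classical Lower Bound Analyses

This appendix proves Theorem 4. Let $O$ be Haar distributed and $V=V(O)$. Let $\Theta$ be the learner's output on $N$ records from $Q_O$, and let $H$ be the test subspace. Then $(H,V)$ has the law in Eq. 8, and $\Theta$ and $H$ are conditionally independent given $V$.

Let $\mathsf{TV}$ be the total variation distance between the law of $(\Theta,H)$ and the product of its marginals. Under the product law, every predictor succeeds with probability $1/2$, since $H$ and $H^\perp$ have the same distribution. It thus suffices to show that $\mathsf{TV}\le0.01$ when $N$ is below the claimed bounds.

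We may assume that $\Theta$ takes finitely many values $\theta$. Indeed, $\mathsf{TV}$ is a supremum over finite unions of measurable rectangles. Each such union depends on $\Theta$ through a finite partition, and passing to that partition preserves the certificate. Below, $\|\cdot\|$ is the Euclidean norm over $\theta$, and $\eta=1/2000$.

### C.1 Rotations between Adjacent Levels

**Lemma 2 (Smooth square root of the output law).** *If the learner is $(1,c/N)$-certified for a small enough $c$, there are smooth functions $g_\theta(O)\ge0$ with the following properties.*

1. *$g_\theta(O)^2\le\Pr[\Theta=\theta\mid O]$ and $\|g(O)\|^2\ge1-\eta$.*
2. *$g(OB)=g(O)$ for every orthogonal $B$ that preserves each level.*
3. *$\mathbb E\|\partial_{ii'}g(O)\|^2\le100a^2bN^2/d_j$ for all $i\in I_j$ and $i'\in I_{j+1}$.*

*Proof.* Two datasets that differ in one record have a common deletion. The learner is therefore $(2,\delta_0)$-DP under replacement, with $\delta_0=(1+e)c/N$. Run it on a random sample of $N$ out of $N'=\lceil22N^2/\eta\rceil$ records. By (F2), the resulting algorithm is $(\epsilon_1,\gamma\delta_0)$-DP, with $\gamma=N/N'$ and $e^{\epsilon_1}-1=\gamma(e^2-1)$.

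Let $f_\theta$ be the square root of its probability of returning $\theta$, as a function of the $N'$ records. Set $g_\theta(O)=\mathbb E[f_\theta\mid O]$ for i.i.d. records from $Q_O$. Subsampling i.i.d. records does not change the output law, so Jensen's inequality gives $g_\theta^2\le\Pr[\Theta=\theta\mid O]$. Property 2 holds because $Q_{OB}=Q_O$.

Let $P,P'$ be the output laws on two neighboring datasets. Where $P_\theta\ge P'_\theta$, inserting the intermediate value $\min(P_\theta,e^{\epsilon_1}P'_\theta)$ gives

$$\big(\sqrt{P_\theta}-\sqrt{P'_\theta}\big)^2\le2(P_\theta-e^{\epsilon_1}P'_\theta)_++2(e^{\epsilon_1/2}-1)^2P'_\theta.$$

Adding the symmetric case and summing over $\theta$,

$$\|\sqrt P-\sqrt{P'}\|^2\le4\gamma\delta_0+\tfrac12\gamma^2(e^2-1)^2.$$

By (F3), for small $c$,

$$1-\|g(O)\|^2=\sum_\theta\mathrm{Var}(f_\theta\mid O)\le2N\delta_0+11N^2/N'\le\eta.\tag{11}$$

This completes property 1.

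Each record is a fixed function of its Gaussian vectors. Hence $g$ is smooth, and $\partial_{ii'}g_\theta$ is the covariance of $f_\theta$ with the total score of those vectors. Consider the directions in $I_j\times I_{j+1}$. By Eqs. 6 and 9, a vector $\xi_{k,t}$ has score zero if $k>j$, and score variance at most $a^2$ if $k\le j$. Each record contains at most $2bd_j$ vectors with $k\le j$.

The total scores are therefore uncorrelated, with variances at most $2a^2bd_jN'$. Bessel's inequality and Eq. 11 give

$$\sum_{i\in I_j,\,i'\in I_{j+1}}\|\partial_{ii'}g(O)\|^2\le2a^2bd_jN'\eta\le46a^2bd_jN^2.$$

By property 2 for permutations within levels, all terms on the left have the same Haar expectation. There are at least $d_j^2/2$ of them, which proves property 3. □

### C.2 From Rotations to Resampling

Define $h_\theta(V)=\big(\mathbb E[g_\theta(O)^2\mid V]\big)^{1/2}$. Lemma 2 gives

$$h_\theta(V)^2\le\Pr[\Theta=\theta\mid V],\qquad1-\eta\le\|h(V)\|^2\le1.\tag{12}$$

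For a full-rank $d\times r$ matrix $X$, write $h(X)$ for the value of $h$ at its column span.

**Lemma 3 (Resampling one column).** *Let $X\in\mathbb R^{d\times r}$ be standard Gaussian, and obtain $X'$ by resampling its first column. Then $\mathbb E\|h(X)-h(X')\|^2\le\kappa^2$, where $\kappa=110a\sqrt b\,N/\sqrt r$.*

*Proof.* For an orthogonal matrix $W$, let $\ell(W)=(\mathbb E\|g(OW)-g(O)\|^2)^{1/2}$. Invariance of Haar measure gives $\ell(WW')\le\ell(W)+\ell(W')$ and $\ell(W^{-1})=\ell(W)$. By Lemma 2, $\ell$ vanishes on level-preserving matrices. Integrating property 3 gives

$$\ell(\mathrm{Rot}_{ii'}(t))\le10\,|t|\,a\sqrt b\,N/\sqrt{d_j}\qquad(i\in I_j,\ i'\in I_{j+1}).$$

**Reflections.** Fix indices $i_j\in I_j$ with $i_0=1$. Any unit vector can be written as $z=\sum_jc_jz_j$, with $c_j\ge0$ and $z_j$ a unit vector supported on $I_j$. Choose a level-preserving orthogonal $B$ with $Be_{i_j}=z_j$. Spherical coordinates for $(c_j)$ give angles $|t_j|\le\pi/2$ such that

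$$W=B\,\mathrm{Rot}_{i_{L-1}i_L}(t_{L-1})\cdots\mathrm{Rot}_{i_0i_1}(t_0)$$

maps $e_1$ to $z$. Now $I-2zz^\top=W(I-2e_1e_1^\top)W^{-1}$, and the middle factor preserves levels. Hence, for every unit vector $z$,

$$\ell(I-2zz^\top)\le2\ell(W)\le\frac{10\pi a\sqrt b\,N}{\sqrt r}\sum_{j\ge0}2^{-j/2}\le\kappa.\tag{13}$$

**Coupling.** Let $w$ be independent of $O$ and uniform among the unit vectors orthogonal to $e_2,\dots,e_r$. Let $J$ be the reflection exchanging $e_1$ and $w$, and put $O'=OJ$. By Eq. 13, $\mathbb E\|g(O)-g(O')\|^2\le\kappa^2$.

Write $U=(u_1,\dots,u_r)$ for the first $r$ columns of $O$, and let $v=Ow$. Given $O$, the vector $v$ is uniform among the unit vectors orthogonal to $u_2,\dots,u_r$. This law depends only on $U$. Thus, given $(U,v)$, the matrix $O$ is a uniform orthogonal completion of $U$.

Moreover, $O'=(OJO^\top)O$. Here $OJO^\top$ is the reflection exchanging $u_1$ and $v$, which is determined by $(U,v)$. So $O'$ is conditionally a uniform completion of $(v,u_2,\dots,u_r)$. Let $V'$ be the span of these vectors. By property 2, the choice of basis within $V$ or $V'$ is immaterial, and

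$$\mathbb E[g_\theta(O)^2\mid U,v]=h_\theta(V)^2,\qquad\mathbb E[g_\theta(O')^2\mid U,v]=h_\theta(V')^2.$$

The reverse triangle inequality in conditional $L^2$ now gives $\mathbb E\|h(V)-h(V')\|^2\le\kappa^2$.

Finally, $(V,V')$ consists of two independent uniform extensions of one uniform $(r-1)$-dimensional subspace. The column spans of $(X,X')$ have the same law. □

### C.3 Limited Information about the Target Subspace

Let $h^{>s}$ be the part of the Hermite expansion of $h(X)$ with degree above $s$.

**Lemma 4 (Low degree).** *For every integer $1\le s\le r$, $\mathbb E\|h^{>s}\|^2\le5r\kappa^2/(2s)$.*

*Proof.* For a unit vector $u\in\mathbb R^r$, let $\mathsf E_u$ denote conditional expectation given $X(I-uu^\top)$. Lemma 3 says that $\langle h,(I-\mathsf E_{e_1})h\rangle\le\kappa^2/2$. Since $h$ depends only on the column span, the same bound holds for every $u$, and hence on average over a uniform $u$.

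By (F5), $\mathsf E_u$ acts in degree $k$ as $(I-uu^\top)^{\otimes k}$ on the column indices. It therefore suffices to prove that, on $(\mathbb R^r)^{\otimes k}$ with $k\ge s$,

$$\mathbb E_u\big[I-(I-uu^\top)^{\otimes k}\big]\succeq\frac s{5r}I.\tag{14}$$

Let $P_i$ be $uu^\top$ acting on factor $i$, and let $Z=\sum_{i\le s}P_i$. The $P_i$ are commuting projections, and $2x-x^2\le1$ for all real $x$. Hence

$$I-(I-uu^\top)^{\otimes k}\succeq\mathbf 1\{Z\ge1\}\succeq\tfrac25Z-\tfrac1{25}Z^2.\tag{15}$$

The moments of a uniform unit vector give $\mathbb EZ=(s/r)I$ and, for $i\ne j$,

$$\mathbb E[P_iP_j]=\frac{I+\mathrm{Swap}_{ij}+\Omega_{ij}\Omega_{ij}^\top}{r(r+2)},$$

where $\Omega_{ij}$ inserts $\sum_le_l\otimes e_l$ in positions $i$ and $j$.

For fixed $i$, we have $\Omega_{ij}^\top\Omega_{ij}=rI$, while $\Omega_{ij}^\top\Omega_{ij'}$ permutes tensor factors when $j\ne j'$. The block Gram matrix of these $s-1$ maps thus has norm at most $r+s\le2r$. The sum $\sum_{j\le s,\,j\ne i}\Omega_{ij}\Omega_{ij}^\top$ has the same norm. Consequently,

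$$\mathbb EZ^2\preceq\Big(\frac sr+\frac{s(2s+2r)}{r^2}\Big)I\preceq\frac{5s}rI.$$

Taking expectations in Eq. 15 proves Eq. 14. □

**Lemma 5 (Domination).** *Suppose $\mathbb E\|h^{>s}\|^2\le\eta^2$ and $2^{-s}\le\eta^2$. Then there are numbers $\mu_\theta\ge0$ with $\sum_\theta\mu_\theta\le1$, and functions $\psi_\theta$, such that*

$$0\le\psi_\theta(V)\le\min\{\Pr[\Theta=\theta\mid V],\ e^m\mu_\theta\}\tag{16}$$

*with $m=3s$, and $\sum_\theta\mathbb E\psi_\theta\ge1-6\eta$.*

*Proof.* Put $\varphi=h-h^{>s}$, $\mu_\theta=\mathbb E\varphi_\theta^2$ and $\psi_\theta=\min(h_\theta^2,e^m\mu_\theta)$. Eq. 12 gives Eq. 16 and $\sum_\theta\mu_\theta\le1$. By (F5),

$$\mathbb E\big[\varphi_\theta^2\,\mathbf 1\{\varphi_\theta^2>e^m\mu_\theta\}\big]\le9^se^{-3s}\mu_\theta\le2^{-s}\mu_\theta.$$

Pointwise,

$$0\le h_\theta-\sqrt{\psi_\theta}\le|h_\theta^{>s}|+|\varphi_\theta|\,\mathbf 1\{\varphi_\theta^2>e^m\mu_\theta\}.$$

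The triangle inequality yields $(\sum_\theta\mathbb E\psi_\theta)^{1/2}\ge\sqrt{1-\eta}-2\eta\ge1-3\eta$. □

### C.4 Limited Information Does Not Support Prediction

The next lemma is a one-way communication bound for subspaces of dimension $r$.

**Lemma 6 (Near independence).** *If Eq. 16 holds with $\sum_\theta\mu_\theta\le1$ and $0\le m\le r-2$, then*

$$\mathsf{TV}\le1-\sum_\theta\mathbb E\psi_\theta+90\sqrt{\frac{m+2}r}.$$

*Proof.* Represent $H$ as the span of the first $d/2$ columns of a Haar matrix in $SO(d)$. Let $\bar\psi_\theta=\mathbb E[\psi_\theta(V)\mid H]$. This is a smooth function of the matrix, and it is either positive everywhere or identically zero. Discard the indices for which it is zero, and put

$$\iota_\theta=\ln(e^m\mu_\theta/\bar\psi_\theta)\ge0.$$

Fix $H$, and let $X_1,X_2\in\mathbb R^{(d/2)\times r}$ be the components of the Gaussian matrix in Eq. 8. By Eq. 9, the scores vanish for pairs within one half. Across the two halves, they are the entries of $\pm(1-\lambda)\lambda^{-1/2}X_1X_2^\top$. Hence

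$$\sum_{i<i'}(\partial_{ii'}\bar\psi_\theta)^2\le\lambda^{-1}\big\|\mathbb E[\psi_\theta X_1X_2^\top\mid H]\big\|_F^2.\tag{17}$$

Let $B$ have unit Frobenius norm and singular values $\beta_l$, and put $\chi=\langle B,X_1X_2^\top\rangle$. For $0<t\le1/2$,

$$\mathbb Ee^{t\chi}=\prod_l(1-t^2\beta_l^2)^{-r/2}\le e^{rt^2}.$$

Apply Jensen's inequality under the probability density $\psi_\theta/\bar\psi_\theta$, which is at most $e^{\iota_\theta}$. This gives

$$\frac{\mathbb E[\psi_\theta\chi\mid H]}{\bar\psi_\theta}\le\inf_{0<t\le1/2}\frac{\iota_\theta+rt^2}t\le\max\{2\sqrt{r\iota_\theta},\ 4\iota_\theta\}.$$

Taking the supremum over $B$ and using Eq. 17,

$$\sum_{i<i'}\Big(\partial_{ii'}\sqrt{\bar\psi_\theta}\Big)^2\le\lambda^{-1}\bar\psi_\theta\,(r\iota_\theta+4\iota_\theta^2).\tag{18}$$

We have $\sum_\theta\bar\psi_\theta\le1$. For $u\ge0$, we also have $\sum_\theta\bar\psi_\theta\mathbf 1\{\iota_\theta>m+u\}\le e^{-u}\sum_\theta\mu_\theta\le e^{-u}$. Integrating this tail gives

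$$\sum_\theta\bar\psi_\theta\iota_\theta\le m+2,\qquad\sum_\theta\bar\psi_\theta\iota_\theta^2\le(m+2)^2.$$

By (F6), Eq. 18 and $d=r^2$,

$$\sum_\theta\mathrm{Var}\sqrt{\bar\psi_\theta}\le\frac{5r(m+2)}{\lambda(d-1)}\le\frac{2000(m+2)}r.$$

Set $\nu_\theta=(\mathbb E\sqrt{\bar\psi_\theta})^2$. Factoring a difference of squares and applying the Cauchy–Schwarz inequality gives

$$\sum_\theta\mathbb E|\bar\psi_\theta-\nu_\theta|\le2\Big(\sum_\theta\mathrm{Var}\sqrt{\bar\psi_\theta}\Big)^{1/2}\le90\sqrt{\frac{m+2}r}.$$

Finally, let $p_\theta=\Pr[\Theta=\theta\mid H]$. Conditional independence and Eq. 16 give $p_\theta\ge\bar\psi_\theta$. Therefore

$$\mathsf{TV}=\frac12\sum_\theta\mathbb E|p_\theta-\mathbb Ep_\theta|\le\sum_\theta\mathbb E|p_\theta-\nu_\theta|\le1-\sum_\theta\mathbb E\psi_\theta+\sum_\theta\mathbb E|\bar\psi_\theta-\nu_\theta|.\qquad\square$$

*Proof of Theorem 4.* By decreasing $c$, we may assume that $r$ exceeds any given absolute constant.

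Suppose the learner is $(1,c/N)$-certified and $N<c\tau^2\sqrt r$. Let $s=\lfloor10^{-10}r\rfloor$. Since $a^2b\le C\tau^{-4}$, Lemmas 3 and 4 give

$$\mathbb E\|h^{>s}\|^2\le\frac{CN^2}{\tau^4r}\le Cc^2\le\eta^2$$

for small $c$. Also $2^{-s}\le\eta^2$ for large $r$. Lemmas 5 and 6 then yield

$$\mathsf{TV}\le6\eta+90\sqrt{(3s+2)/r}\le0.01.$$

Suppose instead that the learner is $(1,0)$-certified and $N<cr$. Deleting all records gives $P_D\le e^NP_\varnothing$. Lemma 6 applies with $\psi_\theta(V)=\Pr[\Theta=\theta\mid V]$, $\mu=P_\varnothing$ and $m=N$. It gives $\mathsf{TV}\le90\sqrt{(N+2)/r}\le0.01$.

In both cases, the success probability averaged over $O$ is at most $0.51$, and hence so is the accuracy. □
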